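# Exact Communication Limits of Storage-Constrained Federated Split Learning with Gaussian Activations and Polynomial Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated split learning spares clients from storing a large model, at the price of uploading activations. Skipping or compressing the uploads saves communication and loses accuracy. We determine exactly how much must be lost in the following model. The client-side network is fixed and has $m\to\infty$ standard Gaussian outputs. The server fits a polynomial of fixed degree $\ell\ge2$, with $M$ coefficients, to $n\gg M$ samples. Clients read their data in a fixed order and upload $\beta$ bits per activation on average. If client storage times the number of epochs is at most $M/\mathrm{polylog}(M)$ bits, every protocol has worst-case squared error at least $(1-o(1))M/(n\eta_\ell(\beta))$, for an explicit function $\eta_\ell<1$. The bound allows auxiliary networks, joint coding of samples and unlimited server feedback. For weak signals it is attained with no client storage and no feedback. In that regime, storage has no first-order value until it nearly equals the size of the server model. Periodic skipping with suitable quantization is optimal for weak-signal binary classification, while regression calls for label-dependent skipping. For regression we also find the tradeoff at general budgets up to logarithmic factors, and prove a lower bound for smooth server networks.

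## I. Introduction

In federated learning [1], every client trains a full copy of the model. Split learning [2] moves most of the model to a server, and federated split learning (FSL) [3] lets many clients use that server in parallel. Clients then need little storage, but they must upload their cut-layer activations, called smashed data.

Han et al. [4] removed the returning gradients by giving each client an auxiliary network. The CSE-FSL method of Mu and Shen [5] also keeps a single server model and uploads only one batch in every $h$. Its CIFAR-10 accuracy falls from 77.96% at $h=1$ to 73.29% at $h=50$. Later methods add occasional feedback [6] or reuse old activations [7]. These works analyze particular algorithms, and leave open whether a better one could save the same communication without losing accuracy.

The answer depends on storage. A client that can hold a vector as large as the server model can sum the contributions of its samples and upload once. A smaller client can still buffer many samples, code them jointly, or summarize them in an auxiliary network.

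We settle the question for a fixed client-side model, high-dimensional Gaussian smashed data and polynomial servers, when all epochs use the same data order. For weak signals we find the optimal error, including its constant. Until storage times epochs comes within a polylogarithmic factor of the server's size, none of these uses of storage improves on a memoryless client, and neither does feedback. The optimal client never compresses a sample below an explicit rate, which is 0.91 bits per activation for a quadratic server. It saves any further communication by skipping samples.

Lower bounds for estimation are known under limited communication [8]–[10] and limited memory [11]–[13]. Regression from compressed data is studied in [14], [15]. The closest results are the Fisher information bounds of Barnes, Han and Özgür [9], [10], whose framework we use. Their bounds grow polynomially in the message length for subexponential scores, but our score has heavier tails. We need a sharp bound that is linear in the length of a message describing many samples at once.

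That bound, Lemma 4, is the main new step. It adapts the pinning idea of [17], [18], in the energy-increment form of [19]. Our passage from storage to communication follows [16], [12]. Preferring samples with extreme or surprising labels is an old idea [20], [21]. Here we show that, with the right quantizer, it is optimal among all protocols with small storage.

Section II gives the model. Section III presents the scheme and the results, Section IV proves them, and Section V concludes.

## II. Federated Split Learning with Limited Storage

### A. The Server-Side Problem

As in the server objective of [5], we hold the client-side model fixed. Each of $N$ clients has $n_0$ samples $(u,y)$, where $u\in\mathbb R^m$ is the smashed data. All $n=Nn_0$ samples are i.i.d. The server model is $f_\theta$, with $\theta\in\mathbb R^M$. We consider two kinds of labels.

- *Regression:* $y=f_\theta(u)+g$, where $g\sim\mathcal N(0,1)$ is independent of $u$.
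- *Classification:* $y\in\{\pm1\}$ and $\mathbb E[y\mid u]=\tanh f_\theta(u)$. In this case $g$ denotes a uniform random sign.

**Assumption 1.** The smashed data satisfy $u\sim\mathcal N(0,I_m)$.

**Assumption 2.** For a fixed $\ell\ge2$, we have $f_\theta=\langle\theta,\psi\rangle$, where $\psi=(h_\alpha)_{|\alpha|\le\ell}$ lists the orthonormal Hermite polynomials. Thus $M=\binom{m+\ell}{\ell}$.

The *risk* of an estimate $\hat\theta$ is $\sup_{\|\theta\|\le R}\mathbb E_\theta\|\hat\theta-\theta\|^2$. Under both assumptions, this is the worst-case mean squared error of $f_{\hat\theta}$. By *weak signals* we mean $R\to0$. The unconstrained benchmark is $M/n$, so a risk of $M/(n\eta)$ amounts to using a fraction $\eta$ of the data.

### B. Protocols

Each client reads its samples in a fixed order, for at most $p$ epochs, and carries at most $S$ bits from one sample to the next. All parties share a random seed $\omega$.

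At each step the server selects a client, using $\omega$ and the messages so far. The client reads its next sample, updates its storage, and uploads a possibly empty message. The update and the message are arbitrary measurable functions of the stored bits, the sample, $\omega$, and all earlier messages of all clients. The server finally computes $\hat\theta$ from $\omega$ and the transcript $\Pi$ of messages.

Clients see the whole transcript, so the downlink is free. This covers gradient feedback and the aggregation of auxiliary networks. Computation and server storage are unrestricted.

### C. Communication Cost

A protocol *uses $B$ bits* if $H_\theta(\Pi\mid\omega)\le B$ for all $\|\theta\|\le R$. This holds whenever the uploads have a prefix-free encoding of expected total length at most $B$, and our schemes meet that stronger condition. The *rate* $\beta=B/(mn)$ is the number of bits per activation. Entropy and mutual information are measured in bits.

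## III. Communication-Optimal Federated Split Learning

### A. The Efficiency Function

Describing a fraction $r$ of the variance of a Gaussian costs $c(r)=-\frac12\log_2(1-r)$ bits. Define

$$\eta_\ell(\beta)=\sup\big\{\mathbb E[g^2r^\ell]:\ \mathbb E\,c(r)\le\beta\big\},\tag{1}$$

where $r\in[0,1)$ is any random variable jointly distributed with $g$. The supremum is attained, by weak compactness.

The function $\eta_\ell$ is concave, stays below 1, and tends to 1 as $\beta\to\infty$. At each $\beta>0$ it therefore has a supporting line of some slope $b>0$. For this slope,

$$\eta_\ell(\beta)=b\beta+\mathbb E\,a(g),\qquad a(g):=\max_{0\le r<1}\{g^2r^\ell-b\,c(r)\}.\tag{2}$$

Indeed, "$\le$" follows from the definition of $a$. For "$\ge$", take the pointwise maximizer $r(g)$ and let $\beta'$ be its mean cost. Then $\mathbb Ea(g)\le\eta_\ell(\beta')-b\beta'\le\eta_\ell(\beta)-b\beta$.

Let $r_\ell$ maximize $r^\ell/c(r)$, let $\kappa_\ell$ be the maximum, and put $\beta_\ell=c(r_\ell)$. Numerically, $\beta_2\approx0.91$, $\kappa_2\approx0.56$ and $\beta_3\approx1.37$.

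*Classification.* Here $\eta_\ell$ is the least concave majorant of $(1-4^{-\beta})^\ell$, so

$$\eta_\ell(\beta)=\begin{cases}\kappa_\ell\beta,&\beta\le\beta_\ell,\\(1-4^{-\beta})^\ell,&\beta\ge\beta_\ell.\end{cases}$$

At low rates one should upload a fraction $\beta/\beta_\ell$ of the samples, chosen without looking at them, at $\beta_\ell$ bits per activation. This is the skipping rule of [5] with $h=\beta_\ell/\beta$.

*Regression.* By (2), the optimal $r$ is zero for $g^2<b/\kappa_\ell$ and at least $r_\ell$ for $g^2>b/\kappa_\ell$. As $\beta\to0$,

$$\eta_\ell(\beta)\sim2\kappa_\ell\,\beta\ln(1/\beta).$$

For the lower estimate, use $r=r_\ell$ on the largest values of $|g|$. For the upper estimate, use $\mathbb E[g^2r^\ell]\le\tau^2\kappa_\ell\beta+\mathbb E[g^2;|g|>\tau]$ with $\tau^2=2\ln(1/\beta)$.

For example, take $\ell=2$ and $\beta=0.1$. The objective in (1) is 0.017 for uniform compression, 0.056 for label-blind skipping, and above 0.23 for label-dependent skipping.

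### B. The Scheme

Fix a bounded odd label quantizer $y\mapsto\bar y$ and a randomized rule that chooses $r\in[0,1)$ from $|y|$. Both take finitely many values, and $\bar y=y$ for classification. Put $A=\mathbb E[g\bar g r^\ell]$, with the rule applied to $g$.

**Step 1: rate selection.** For each sample, the client draws $r$ and uploads $(r,\bar y)$.

**Step 2: smashed data upload.** If $r>0$, the client uploads an index into a shared random codebook. The indexed codeword $\hat u$ is distributed as $\sqrt r\,u+\sqrt{1-r}\,z$, where $z$ is an independent standard Gaussian vector.

**Step 3: accumulation.** The server maintains one vector $T\in\mathbb R^M$, with

$$T_\alpha=\frac1{nA}\sum_{t:\,r_t>0}\bar y_t\,r_t^{\ell-|\alpha|/2}\,h_\alpha(\hat u_t).$$

The order in which uploads arrive has no effect.

**Step 4: bias correction.** Let $\Delta(\theta)=\mathbb E_\theta T-\theta$, and let $\mathrm{Proj}$ be the projection onto the ball of radius $R$. The server outputs the solution of $\hat\theta=\mathrm{Proj}(T-\Delta(\hat\theta))$.

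### C. Optimality Analysis

**Theorem 1 (exact limit).** *Let Assumptions 1 and 2 hold, with either kind of label. Fix $\beta>0$. Let $m\to\infty$ with $n/M\to\infty$ and $nR^2/M\to\infty$. The number of clients is arbitrary.*

*(a) If $pS\le M/(\ln m)^{4\ell+3}$, every protocol of rate $\beta$ has risk at least*

$$(1-o(1))\,\frac{M}{n\,\eta_\ell(\beta)}.$$

*(b) If $R\to0$, the scheme above attains risk $(1+o(1))M/(n\eta_\ell(\beta))$ at rate $\beta$, with $p=1$, $S=0$ and no feedback. For regression, the same risk is attainable for $R=O(1)$ by broadcasting a pilot model over the free downlink.*

*(c) If $R\to0$ and $S\ge M\lceil5\log_2n\rceil$, then risk $(1+o(1))M/n$ is attainable in one epoch with $NM\lceil5\log_2n\rceil$ bits. The rate vanishes when $n_0\gg M\log n/m$.*

Parts (a) and (c) place the threshold at which storage becomes useful at the size of the server model, up to logarithmic factors. Part (a) restricts each client separately, so their combined storage may far exceed $M$.

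The next result gives up the constant, but covers servers that are nonlinear in $\theta$.

**Theorem 2 (smooth servers).** *Consider regression under Assumption 1, with $f_\theta$ continuously differentiable in $\theta$. Suppose that for each $\|\theta\|\le R$, the map $u\mapsto\nabla_\theta f_\theta(u)$ is Lipschitz with Jacobian $D(u)$, and that*

$$\|\mathbb E\nabla_\theta f_\theta\|^2\le\Gamma_1,\qquad\mathbb E[DD^\top]\preceq\Gamma_1I,\qquad\|D\|_{\rm op}^2\le\Gamma_2,$$

*where $\Gamma_1\le\Gamma_2$. If $M\ge2$, $S\ge1$ and $B\ge N$, every protocol using $B$ bits has risk*

$$\Omega\!\left(\frac{M^2}{\Gamma_1n\min\{pS,B/N\}+\Gamma_2B\ln M+M^2/R^2}\right).$$

**Theorem 3 (general budgets).** *Consider regression under Assumptions 1 and 2, with $R=1$, $n\ge M$ and $m$ large. Put $w=\lceil5\log_2n\rceil$, and suppose $S\ge w$ and $B\ge4(M+N)w$. Define*

$$n_*=\min\Big\{n,\ \frac Bm+\frac nM\min\{pS,B/N\}\Big\}.$$

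*The optimal risk is $\Omega(\min\{1,M/(n_*\ln m)\})$ and $O(M\log n/n_*)$, with constants depending only on $\ell$.*

The two terms in $n_*$ correspond to uploading some samples and uploading locally accumulated statistics. Up to logarithms, no protocol does better than the better of the two.

## IV. Proofs

Implied constants may depend on $\ell$ and, for Theorem 1, on $\beta$. Matrix norms are operator norms. We use Gaussian hypercontractivity [22]: for fixed $k$, polynomials of degree at most $\ell$ satisfy $\|f\|_{L^k}=O(\|f\|_{L^2})$. In particular, $\mathbb E\|\psi(u)\|^{2k}=O(M^k)$.

### A. Reduction to Blocks

For both kinds of label, the score of the data is

$$F^*=\sum_t\big(y_t-\mathbb E[y_t\mid u_t]\big)\nabla_\theta f_\theta(u_t).$$

Put $J(\theta)=\mathbb E_\theta\|\mathbb E_\theta[F^*\mid\Pi,\omega]\|^2$. The first lemma is the van Trees inequality, as used in [9].

**Lemma 1.** *The risk is at least $M^2/\big(\sup_{\|\theta\|\le R}J(\theta)+\pi^2M^2/R^2\big)$.*

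*Proof.* We may assume $\|\hat\theta\|\le R$. Draw $\theta$ from the product density $\nu$ of squared cosines on $[-R/\sqrt M,R/\sqrt M]^M$. It satisfies $\mathbb E\|\nabla\ln\nu\|^2=\pi^2M^2/R^2$. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,F^*+\nabla\ln\nu\rangle=M$. Condition the second factor on $(\theta,\Pi,\omega)$ and apply Cauchy–Schwarz. The cross term vanishes because $\mathbb E_\theta F^*=0$. ∎

Fix $\theta$. Attach to each sample a variable $g_t$, distributed as $g$ and independent of $u_t$, so that the triples $(u_t,y_t,g_t)$ are i.i.d. For regression, $g_t$ is the noise. Cut each client's data into $\lceil n_0/L\rceil$ consecutive blocks of length at most $L$. Let $X_j$ collect the pairs $(u_t,g_t)$ in block $j$, and let $F_j$ be the sum of $g_t\nabla_\theta f_\theta(u_t)$ over that block.

**Lemma 2.** *There is a random variable $W$ such that*

$$\mathbb E\Big\|\mathbb E\Big[\sum_jF_j\,\Big|\,\Pi,\omega\Big]\Big\|^2\le\sum_j\mathbb E\|\mathbb E[F_j\mid W]\|^2,\qquad\sum_jI(X_j;W)\le B+\frac{2npS}L.$$

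*The term $2npS/L$ can be omitted if $L\ge n_0$.*

*Proof.* Let $Z$ consist of $\Pi$ and the stored bits at every moment when a client passes from one block to a different one. There are at most $2np/L$ such moments, and none if $L\ge n_0$. Put $W=(Z,\omega)$. The blocks and the seed are independent, so $\sum_jI(X_j;W)\le H(Z\mid\omega)$. This gives the second bound.

Fix $\omega$ and a possible value $z$ of $Z$. By induction over the steps, $Z=z$ holds exactly when each block, started from its recorded entry states and shown the recorded transcript, produces its recorded messages and exit states. This is a separate condition on each block, so the blocks are independent given $W$. For $i\ne j$ it follows that

$$\mathbb E\big\langle\mathbb E[F_i\mid W],\mathbb E[F_j\mid W]\big\rangle=\mathbb E\langle F_i,F_j\rangle=0.$$

Jensen's inequality now gives the first bound. ∎

### B. The Sharp Block Inequality

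Write $K(u,x)=\langle\psi(u),\psi(x)\rangle$.

**Lemma 3.** *For every degree $\ell\ge1$ there is a constant $c_0$ such that, whenever $\|u\|^2,\|x\|^2\le2m$,*

$$|K(u,x)|\le M\big(|\langle u,x\rangle|/m+c_0/\sqrt m\big)^\ell.$$

*Proof.* Mehler's formula states that

$$\sum_\alpha\rho^{|\alpha|}h_\alpha(u)h_\alpha(x)=(1-\rho^2)^{-m/2}\exp\frac{2\rho\langle u,x\rangle-\rho^2(\|u\|^2+\|x\|^2)}{2(1-\rho^2)}.$$

The right side equals $e^{\rho\langle u,x\rangle}\exp(\sum_{j\ge2}d_j\rho^j)$ with $|d_j|\le2m$. After division by $1-\rho$, its coefficient of $\rho^\ell$ is $K(u,x)$.

The series $(1-\rho)^{-1}\exp(\sum_{j\ge2}d_j\rho^j)$ has constant term 1 and $i$th coefficient $O(m^{i/2})$. For $i\le\ell$ and a suitable $c_0$, that coefficient is at most $(c_0\sqrt m)^i/i!$ in absolute value. The binomial theorem gives $|K|\le(|\langle u,x\rangle|+c_0\sqrt m)^\ell/\ell!$, and $M\ge m^\ell/\ell!$. ∎

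Put $\lambda=\ln m$, and take $a$ and $b$ from (2).

**Lemma 4.** *Let $1\le L\le m^{\ell-1}/\lambda^{4\ell+2}$. Let $X=(u_s,g_s)_{s\le L}$ and $F=\sum_sg_s\psi(u_s)$. For every random variable $W$,*

$$\mathbb E\|\mathbb E[F\mid W]\|^2\le(1+o(1))\,M\Big(L\,\mathbb Ea(g)+\frac bmI(X;W)+o(L)\Big),$$

*uniformly in $L$ and $W$.*

*Proof.* We may assume $I(X;W)<\infty$. Write $U=(u_s)_s$ and $\mathbf g=(g_s)_s$, and set

$$\varepsilon=\lambda^2/\sqrt m,\qquad k=\lceil4/\varepsilon^2\rceil=O(m/\lambda^4).$$

We express the left side through two samples from a posterior law. Only their inner products above $\varepsilon m$ matter, and these form a graph of degree at most $k$. We then charge each neighborhood of the graph to one diagonal entry of a matrix whose trace is bounded by the information.

**Step 1: a typical event.** Let $H=(\langle u_s,u_t\rangle/m)_{s,t}$. A subscript $\mathcal A\subseteq[L]$ denotes a principal submatrix. Consider the following two conditions.

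- (G1) $\|H_{\mathcal A}-I\|\le1/\lambda$ whenever $|\mathcal A|\le k+1$.
- (G2) For all $x$ with $\|x\|^2\le2m$,
$$\Big|\sum_{s\notin\mathcal A(x)}g_sK(u_s,x)\Big|=O(M/\sqrt\lambda),\qquad\mathcal A(x):=\{s:|\langle u_s,x\rangle|>\varepsilon m\}.$$

We show that the event $\mathcal G$ on which both hold has probability at least $1-e^{-\sqrt m}$ for large $m$.

The singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt j+\tau$ of $\sqrt m$, except with probability $2e^{-\tau^2/2}$ [23, Cor. 5.35]. Take $\tau=\sqrt m/(4\lambda)$. A union bound over $e^{O(m/\lambda^3)}$ sets gives (G1).

Under (G1), any $k+1$ indices satisfy $\sum_s\langle u_s,x\rangle^2/m^2\le4$. Hence

$$|\mathcal A(x)|\le k\quad\text{whenever }\|x\|^2\le2m.\tag{3}$$

For (G2), condition on a $U$ satisfying (G1). Take a net of the ball with sufficiently small inverse-polynomial mesh. Consider all pairs $(\tilde x,\mathcal A)$ such that $\tilde x$ is in the net, $|\mathcal A|\le k$, and $|\langle u_s,\tilde x\rangle|\le2\varepsilon m$ for $s\notin\mathcal A$. There are $e^{O(m\lambda)}$ of them.

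By Lemma 3, each sum $\sum_{s\notin\mathcal A}g_sK(u_s,\tilde x)$ is subgaussian with variance proxy $LM^2(3\varepsilon)^{2\ell}$. With probability $1-e^{-m}$, all these sums are therefore

$$O\big(M\varepsilon^\ell\sqrt{Lm\lambda}\big)=O(M/\sqrt\lambda).$$

For a general $x$, use the nearest net point and $\mathcal A=\mathcal A(x)$. The error is negligible, because $K(u_s,\cdot)$ is $m^{O(1)}$-Lipschitz on the ball and $\max_s|g_s|\le\sqrt m$ except with probability $2Le^{-m/2}$.

**Step 2: pinning the posterior.** For a random variable $V$, possibly defined on an extended probability space, put

$$\Phi(V)=\frac1m\sum_s\mathbb E\|\mathbb E[u_s\mid V]\|^2\in[0,L].$$

Among all $V$ that determine $(W,\mathbf g)$, choose one that maximizes $\Phi(V)-\lambda I(U;V)/m$ to within $1/m$. We have $I(U;W,\mathbf g)=I(U;W\mid\mathbf g)\le I(X;W)$. Comparison with $(W,\mathbf g)$ thus gives

$$I(U;V)\le I(X;W)+2Lm/\lambda.\tag{4}$$

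Comparison with $(V,Y)$, for any further variable $Y$, gives

$$\Phi(V,Y)-\Phi(V)\le\big(\lambda I(U;Y\mid V)+1\big)/m.\tag{5}$$

Let $\mu_s=\mathbb E[u_s\mid V]$. Suppose the vectors $(x_t)_{t\le L}$ are jointly independent of $U$ given $V$. Let $P_s$ project onto the span of at most $k$ of them, chosen in any way, even as a function of $U$. We claim that

$$\frac1m\sum_s\mathbb E\|P_s(u_s-\mu_s)\|^2=O(L/\lambda^2).\tag{6}$$

To prove this, expand $P_s(u_s-\mu_s)$ in the Gram–Schmidt basis of the chosen vectors. Round the coordinates to integers, and call the resulting vector $z_s$. Let $Y$ consist of $(x_t)_t$, the chosen index sets and these integers.

Each integer has second moment $O(m)$, hence entropy $O(\lambda)$. Each index set has entropy $O(k\lambda)$. So $I(U;Y\mid V)=O(Lk\lambda)$. The vector $\mu_s+z_s$ is a function of $(V,Y)$, and

$$\|u_s-\mu_s-z_s\|^2\le\|u_s-\mu_s\|^2-\|P_s(u_s-\mu_s)\|^2+k.$$

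Conditional expectation minimizes squared error. The left side of (6) is therefore at most $\Phi(V,Y)-\Phi(V)+Lk/m$, and (5) proves the claim.

**Step 3: two posterior samples.** Let $U'$ be a conditionally independent copy of $U$ given $V$. Then $(U',\mathbf g)$ has the same law as $(U,\mathbf g)$, and

$$\mathbb E\|\mathbb E[F\mid W]\|^2\le\mathbb E\|\mathbb E[F\mid V]\|^2=\mathbb E\sum_{s,t}g_sg_tK(u_s,u'_t).\tag{7}$$

Define the positive semidefinite matrices

$$G=\big(\langle\mu_s,\mu_t\rangle/m\big)_{s,t},\qquad\Sigma=\mathbb E[H\mid V]-G.$$

Let $\mathcal E$ be the event that $\mathcal G$ holds for both copies and that

$$\|G_{\mathcal A}+\Sigma_{\mathcal A}-I\|\le2/\lambda\quad\text{whenever }|\mathcal A|\le k+1.\tag{8}$$

The left side of (8) is at most $1/\lambda+\mathbb E[\|H-I\|\mathbf 1_{\mathcal G^c}\mid V]$. By Markov's inequality and Cauchy–Schwarz, $\mathbb P(\mathcal E^c)$ decays faster than any power of $m$. Since $\mathbb E\|F\|^4=m^{O(1)}$, the event $\mathcal E^c$ contributes $o(1)$ to (7).

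Put $q_{st}=\langle u_s,u'_t\rangle/m$, and write $s\sim t$ if $|q_{st}|>\varepsilon$. On $\mathcal E$, this bipartite graph has degree at most $k$ on both sides, by (3).

Apply (G2) with $x=u'_t$ for each $t$. It shows that non-edges contribute $o(LM)$ to (7). On edges, Lemma 3 gives $|K(u_s,u'_t)|\le(1+o(1))M|q_{st}|^\ell$. Now use $|g_sg_t|\le(g_s^2+g_t^2)/2$, the symmetry between the copies, and $\ell\ge2$. We obtain

$$\mathbb E\|\mathbb E[F\mid W]\|^2\le(1+o(1))M\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_sg_s^2\xi_s^\ell\Big]+o(LM),\qquad\xi_s:=\Big(\sum_{t:\,s\sim t}q_{st}^2\Big)^{1/2}.\tag{9}$$

**Step 4: replacing $q$ by $G$.** We have

$$m(q_{st}-G_{st})=\langle u_s-\mu_s,u'_t\rangle+\langle\mu_s,u'_t-\mu_t\rangle.$$

On $\mathcal E$, let $P_s$ project onto $\mathrm{span}\{u'_t:s\sim t\}$ and let $P'_t$ project onto $\mathrm{span}\{\mu_s:s\sim t\}$. Off $\mathcal E$, set both to zero. By (G1) and (8), each spanning family has a Gram matrix of norm at most $2m$. So on $\mathcal E$,

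$$\sum_{s\sim t}(q_{st}-G_{st})^2\le\frac4m\sum_s\|P_s(u_s-\mu_s)\|^2+\frac4m\sum_t\|P'_t(u'_t-\mu_t)\|^2.$$

Apply (6) to $U$ with the vectors $u'_t$, and to $U'$ with the vectors $\mu_s$. The right side then has mean $O(L/\lambda^2)$.

Let $\gamma_s=(\sum_{t:\,s\sim t}G_{st}^2)^{1/2}$. By the triangle inequality, $\mathbb E[\mathbf 1_{\mathcal E}\sum_s(\xi_s-\gamma_s)^2]=O(L/\lambda^2)$. On $\mathcal E$, both $\xi_s$ and $\gamma_s$ are at most 2. Since $\mathbb Eg^4\le3$, Cauchy–Schwarz shows that replacing $\xi_s$ by $\gamma_s$ in (9) costs $O(LM/\lambda)$.

**Step 5: charging the information.** For $i\le m$, let $\Sigma^{(i)}$ be the covariance matrix, given $V$, of the $i$th coordinates of $u_1,\dots,u_L$. The average of these matrices is $\Sigma$. Subadditivity of entropy, the Gaussian maximum-entropy bound and concavity of $\log\det$ give

$$\mathbb E\operatorname{tr}C\le I(U;V)/m,\qquad C:=-\tfrac12\log_2\Sigma.\tag{10}$$

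In particular, $\Sigma$ is almost surely invertible.

Work on $\mathcal E$, fix $s$, and let $\mathcal A=\{s\}\cup\{t:s\sim t\}$. For $\tau\ge0$,

$$[(\Sigma+\tau I)^{-1}]_{ss}=\max_v\{2v_s-v^\top(\Sigma+\tau I)v\}\ge[(\Sigma_{\mathcal A}+\tau I)^{-1}]_{ss}.$$

Since $-\ln x=\int_0^\infty[(x+\tau)^{-1}-(1+\tau)^{-1}]\,d\tau$, it follows that

$$C_{ss}\ge[-\tfrac12\log_2\Sigma_{\mathcal A}]_{ss}=\int c(r)\,d\nu_s(r).\tag{11}$$

Here $\nu_s$ is the spectral probability measure of $I-\Sigma_{\mathcal A}$ at coordinate $s$.

By (8), the matrix $I-\Sigma_{\mathcal A}$ is within $2/\lambda$ of $G_{\mathcal A}\succeq0$. So $\nu_s$ is supported in $[-2/\lambda,1)$. Also, $\gamma_s$ is at most the norm of row $s$ of $G_{\mathcal A}$. Jensen's inequality gives

$$\gamma_s^\ell\le\Big(\int r^2d\nu_s\Big)^{\ell/2}+O(1/\lambda)\le\int|r|^\ell d\nu_s+O(1/\lambda).$$

For $r\ge0$, we have $g_s^2|r|^\ell\le a(g_s)+b\,c(r)$ by the definition of $a$. For $-2/\lambda\le r<0$, the same holds up to $O((1+g_s^2)/\lambda)$. Integrating and using (11),

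$$g_s^2\gamma_s^\ell\le a(g_s)+b\,C_{ss}+O\big((1+g_s^2)/\lambda\big).$$

Sum over $s$ and take expectations on $\mathcal E$. Since $a\ge0$ and $\operatorname{tr}C\ge-\operatorname{tr}\Sigma$, removing the indicator of $\mathcal E$ costs $o(1)$. By (10) and (4),

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_sg_s^2\gamma_s^\ell\Big]\le L\,\mathbb Ea(g)+\frac bmI(X;W)+o(L).$$

Together with (9) and Step 4, this proves the lemma. ∎

### C. Proof of Theorem 1

*Part (a).* Shrinking $R$ can only lower the risk. We may therefore replace $R$ by $\min\{R,(M/n)^{1/4}\}$ and assume $R\to0$.

For regression, $F^*=\sum_jF_j$. For classification, couple $y$ with a uniform sign $g$, independent of $u$, so that $\mathbb P(y\ne g\mid u)=\frac12|\tanh f_\theta(u)|$. Given $u$, the variable $y-\tanh f_\theta(u)-g$ has mean zero and variance at most $2|f_\theta(u)|$. Hence

$$\mathbb E\Big\|F^*-\sum_jF_j\Big\|^2\le2n\,\mathbb E\big[|f_\theta|\,\|\psi\|^2\big]=O(nMR)=o(nM).$$

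Take $L=\lfloor m^{\ell-1}/\lambda^{4\ell+2}\rfloor$. The storage hypothesis gives $npS/L=o(mn)$. Lemmas 2 and 4 and identity (2) then yield, uniformly in $\theta$,

$$J(\theta)\le nM\big(\mathbb Ea(g)+b\beta+o(1)\big)=nM\big(\eta_\ell(\beta)+o(1)\big).$$

Since $M^2/R^2=o(nM)$, Lemma 1 finishes the proof.

*Part (b).* Fix a small $\delta>0$. Symmetrize a maximizer in (1), round it down to finitely many values, and take a fine label quantizer. This gives

$$\mathbb E\,c(r)<\beta,\qquad A^2/\mathbb E[\bar g^2r^\ell]\ge\eta_\ell(\beta)-\delta.$$

As $R\to0$, the law of $y$ tends to that of $g$ in total variation, uniformly in $\theta$.

Step 2 of the scheme uses the following result [24, proof of Thm. 1]. Given suitable shared randomness, which includes an i.i.d. codebook from a law $Q$, an encoder can select an index $i$ whose codeword has any prescribed law $P$, with $\mathbb E\log_2i\le D_{\rm KL}(P\|Q)+2$.

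For $P=\mathcal N(\sqrt r\,u,(1-r)I)$ and $Q=\mathcal N(0,I)$, the divergence is $m\,c(r)+r(\|u\|^2-m)/(2\ln2)$. With the Elias delta code for $i$, a sample costs $m\,\mathbb E_\theta c(r)+O(\sqrt m)$ bits on average. This is below $\beta m$ for large $m$.

The identity $\mathbb E[h_\alpha(\hat u)\mid u,y,r]=r^{|\alpha|/2}h_\alpha(u)$ gives

$$\mathbb E_\theta T=\mathbb E[\varphi(f_\theta(u))\psi(u)],\qquad\varphi(z):=\mathbb E[\bar yr^\ell\mid f_\theta(u)=z]/A.$$

For classification, $\varphi=\tanh$. For regression, $\varphi$ is the Gaussian smoothing of a bounded odd function. In both cases $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''$ is bounded.

The Jacobian of $\Delta$ is $\mathbb E[(\varphi'(f_\theta)-1)\psi\psi^\top]$. By hypercontractivity, its norm on the ball is $O(R)$. So the map in Step 4 is a contraction. Since $\theta=\mathrm{Proj}(\mathbb E_\theta T-\Delta(\theta))$, its fixed point satisfies

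$$\|\hat\theta-\theta\|\le(1+O(R))\,\|T-\mathbb E_\theta T\|.\tag{12}$$

For each of the finitely many values of $r$, the vector $\sqrt r\,u+\sqrt{1-r}\,z$ is standard Gaussian. For such a vector, Lemma 3 and $\mathbb E\|\psi\|^4=O(M^2)$ give $\mathbb E(\|\psi\|^2/M-1)_+\to0$. Using $r^{2\ell-|\alpha|}\le r^\ell$, we get

$$\mathbb E\|T-\mathbb E_\theta T\|^2\le\frac{\mathbb E[\bar y^2r^\ell\|\psi(\hat u)\|^2]}{nA^2}\le\frac{(1+o(1))M}{n(\eta_\ell(\beta)-\delta)}.$$

Letting $\delta\to0$ slowly proves the first claim.

Now consider regression with $R=O(1)$. Upload $n_1$ samples with $r=1/2$, and round each label to an integer $\tilde y$ randomly and without bias. This costs $O(mn_1)$ bits. Let $\tilde\theta_\alpha$ be the average of $\tilde y\,2^{|\alpha|/2}h_\alpha(\hat u)$. The vector summands are i.i.d., with mean $\theta$ and fourth moment $O(M^2)$. Hence

$$\mathbb E\|\tilde\theta-\theta\|^4=O(M^2/n_1^2).\tag{13}$$

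Take $n_1=\lceil n(M/n)^{1/4}\rceil=o(n)$. Run the scheme on the remaining samples with labels $y-f_{\tilde\theta}(u)$ and radius $R'=(M/n)^{1/8}$, and add its output to $\tilde\theta$.

If $\|\tilde\theta-\theta\|\le R'$, the first claim applies. Otherwise the final error is at most $2\|\tilde\theta-\theta\|$. By (13), that case contributes at most $4\mathbb E\|\tilde\theta-\theta\|^4/R'^2=O((M/n)^{5/4})=o(M/n)$ to the risk.

*Part (c).* Each client rounds every $y\,h_\alpha(u)$ without bias to a multiple of $1/m$. It sums these values in $M$ counters, in units of $1/m$ and modulo $2^w$, where $w=\lceil5\log_2n\rceil$. It uploads the counters once, and the server adds them modulo $2^w$.

Each true total has second moment $O(n^2m^2)$ in these units. By Chebyshev's inequality, all totals are recovered except with probability $O(n^{-5})$. That event contributes $o(M/n)$ to the risk, because the output lies in the ball.

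Let $T$ be the average of the rounded vectors. It has total variance at most $(1+o(1))M/n$ and mean $\mathbb E[\varphi(f_\theta)\psi]$, where $\varphi$ is the identity or $\tanh$. Step 4 and (12) complete the proof. ∎

### D. Proof of Theorem 2

We first show that a block of length $L$ satisfies, for every $W$,

$$\mathbb E\|\mathbb E[F\mid W]\|^2=O\big(\Gamma\,(I(X;W)+1)\big),\qquad\Gamma:=2\Gamma_1L+8\Gamma_2\ln M.\tag{14}$$

Realize $u_s$ as the endpoint of a Brownian motion $u_s(\tau)$, $0\le\tau\le1$, using bridges independent of $(X,W)$. The Clark–Ocone formula gives

$$F=\Big(\sum_sg_s\Big)\mathbb E\nabla_\theta f_\theta+\sum_s\int_0^1g_sD_s(\tau)\,du_s(\tau),\qquad D_s(\tau):=\mathbb E[D(u_s)\mid u_s(\tau)].$$

The stochastic integral has quadratic variation rate $Q(\tau)=\sum_sg_s^2D_sD_s^\top$. By Jensen's inequality, $\|D_s\|^2\le\Gamma_2$ and $\mathbb E[D_sD_s^\top]\preceq\Gamma_1I$. For $\sigma=1/(4\Gamma_2)$,

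$$\mathbb E\exp(\sigma g_s^2D_sD_s^\top)=\mathbb E(I-2\sigma D_sD_s^\top)^{-1/2}\preceq(1+2\sigma\Gamma_1)I.$$

For independent symmetric matrices $Y_s$, the matrix Laplace bound [25, Thm. 3.6] states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_sY_s\Big)\ge x\Big)\le e^{-\sigma x}\operatorname{tr}\exp\Big(\sum_s\ln\mathbb Ee^{\sigma Y_s}\Big).$$

Here it gives $\mathbb P(\|Q(\tau)\|>\Gamma+x)\le M^{-1}e^{-\sigma x}$ for $x\ge0$.

Let $F''$ be the part of the integral over the times at which $\|Q(\tau)\|>\Gamma$. By the Itô isometry and $\operatorname{tr}Q\le M\|Q\|$, we have $\mathbb E\|F''\|^2\le\Gamma+4\Gamma_2\le2\Gamma$.

The rest of the integral has quadratic variation at most $\Gamma I$. Conditioning on $\mathbf g$ first, we find that $F'=F-F''$ satisfies $\mathbb Ee^{\langle v,F'\rangle}\le e^{\Gamma\|v\|^2}$ for all $v$. Apply the Donsker–Varadhan inequality to the law of $F'$ given $W$, with $v=\mathbb E[F'\mid W]/(2\Gamma)$. This gives $\mathbb E\|\mathbb E[F'\mid W]\|^2\le4\Gamma I(X;W)$, and (14) follows.

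There are at most $N+n/L$ blocks. If $pS\le B/N$, take $L=\lceil npS/B\rceil$. Otherwise take $L=n_0$. In either case Lemma 2 gives $\sum_j(I(X_j;W)+1)=O(B)$, so

$$J(\theta)=O\big(\Gamma_1n\min\{pS,B/N\}+\Gamma_2B\ln M\big).\tag{15}$$

Lemma 1 completes the proof. ∎

### E. Proof of Theorem 3

*Lower bound.* The Jacobian $D$ of $\psi$ satisfies $\mathbb E[DD^\top]=\mathrm{diag}(|\alpha|)\preceq\ell I$. On the ball $\|u\|^2\le2m$, Lemma 3 in degree $\ell-1$ gives

$$\sum_\alpha(\partial_1h_\alpha)^2\le\ell\sum_{|\alpha|\le\ell-1}h_\alpha^2=O(M/m).$$

By rotation invariance, $\|D\|^2=O(M/m)$ on that ball.

Compose $\psi$ with the projection onto the ball. The resulting map satisfies the three bounds of Theorem 2 with $\Gamma_1=O(1)$ and $\Gamma_2=O(M/m)$, and the proof of (15) applies to it unchanged. It differs from $\psi$ by $o(1)$ in $L^2$, which adds only $o(n)$ to (15). Together with the trivial bound $J\le nM$, this gives $J=O(Mn_*\ln m)$. Now apply Lemma 1.

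*Upper bound.* Use the better of two protocols. The first is the estimator in (13), with $n_1=\Theta(\min\{n,B/m\})$. Its risk is $O(M/n_1)$.

For the second, put

$$d=\min\big\{M,\ p\lfloor S/w\rfloor,\ \lfloor B/(2Nw)\rfloor\big\},\qquad k=\lceil M/d\rceil.$$

Split the coordinates into $k$ groups of size at most $d$. Concatenate the clients' data, and assign to each group its own run of $\lfloor n/k\rfloor$ consecutive samples. On its part of a run, a client sums that group's coordinates with the counters of Theorem 1(c), handling at most $\lfloor S/w\rfloor$ of them per epoch.

There are at most $N+k$ such parts, so the cost is at most $(N+k)dw\le B$. The server averages each coordinate over its run and projects onto the unit ball. Each summand is unbiased with variance $O(1)$, so the risk is $O(Mk/n)$. If $k>n$, the output zero already meets this bound.

Finally, $d\ge\min\{M,\min\{pS,B/N\}/(4w)\}$. The better of the two protocols therefore has risk $O(Mw/n_*)$. ∎

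## V. Conclusion

For Gaussian smashed data, polynomial servers and weak signals, we have found the exact accuracy that a given upload rate allows in high dimension. Clients whose storage, multiplied by the number of epochs, is a polylogarithmic factor below the server's size can do no better than skip some samples and quantize the rest. With logarithmically more storage than that size, and enough local data, they lose nothing at a vanishing rate.

Several questions remain open. Our lower bounds do not cover reshuffling between epochs or joint training of the client-side model. We do not know the exact constant near the storage threshold, for strong-signal classification, or for strong-signal regression without feedback. The random-codebook quantizer is also not computationally efficient.
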